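# The Least Order of a Regular Adaptive Observer for Systems of Higher Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states an adaptive observer needs when the master system is not passifiable. The master has $n$ states and $m$ unknown parameters entering through one input. Its linear part is observable and has relative degree $r\ge2$, $\nu$ zeros in the open right half-plane and none on the imaginary axis. An observer of order $n-1+m(1+\nu+\lfloor r/2\rfloor)$ is constructed. It synchronizes globally for every bounded continuous regressor, and it recovers the parameters exponentially if the regressor is also uniformly continuous and persistently exciting. This order is proved to be minimal among *regular* observers. These are smooth, accept the regressor as an arbitrary signal, are exact when correctly initialized, have just $m$ nondecaying modes at rest, and converge at a rate proportional to the power of a weak periodic exciting regressor. Robustness to small measurement noise is shown for Lipschitz nonlinearities under the same excitation condition. The design is written out for third-order oscillators.

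## I. Introduction

In adaptive synchronization a receiver reconstructs the state and parameters of a master system from one transmitted signal. Suppose the linear part of the master is passifiable, that is, minimum phase and of relative degree one. Then a copy of the master and one integrator per parameter are enough [2]. Nikiforov, Fradkov and Andrievsky [1] removed the passifiability condition by using augmented errors [3] and high-order tuners [4]. In both of their solutions every component of the regressor passes through its own filter. These filters make up most of the receiver when there are many parameters.

The problem statement of [1] leaves the dimension of the receiver free. Here we ask how much of this filtering is necessary. Let the linear part be observable, with relative degree $r\ge2$, $\nu$ unstable zeros and no imaginary zeros. For the regular observers defined in Section II, the answer is exactly
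$$\kappa=\nu+\lfloor r/2\rfloor$$
filter states per parameter. Thus each unstable zero costs one state, and so does each *pair* of units of relative degree.

The standard adaptive observers [5]–[7] use $n$ or $n-1$ filter states per parameter. For minimum phase error models, the smallest count we know for regressors of unrestricted bandwidth is $r-1$. This is the order needed to make the model strictly positive real [3], [4], and it remains the count in current designs [8]. Regressor extension [9] weakens the excitation requirement but adds states. High-gain designs [10] avoid regressor filters, but need a gain large enough for the signals at hand. Minimal order is a classical question for linear observers [11], [12]. We know of no lower bound for adaptive observers in terms of relative degree and zeros.

In the minimum phase case our design reduces $r-1$ to $\lfloor r/2\rfloor$, an improvement for every $r\ge3$. It needs no knowledge of the amplitude or bandwidth of the regressor, and the adaptation gain is arbitrary. The matching lower bound does not assume that the observer is made of linear filters, a model copy and a gradient law.

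The design combines the filtered transformation of [6], a linear time-varying form of observer backstepping [13] and the order reduction of [11]. The lower bound uses averaging. Frequency tests for a *given* slowly adapting scheme are well known [14], an example being the $90^\circ$ phase condition of [15]. We show that *every* regular observer must satisfy such a condition separately for each parameter, and we count the poles that this requires.

Section II states the problem. The observer is designed in Section III and its minimality is proved in Section IV. Section V treats measurement noise, and Section VI gives an example.

## II. Problem Statement

We take the master system of [1], allowing the nonlinearities to depend also on time:
$$\dot x=Ax+\varphi_0+b\varphi^T\theta,\qquad y=c^Tx. \tag{1}$$
Here $x\in\mathbb R^n$, and $\theta\in\mathbb R^m$ is an unknown constant. The functions $\varphi_0(t,y)\in\mathbb R^n$ and $\varphi(t,y)\in\mathbb R^m$ are known and continuous. The letter $p$ denotes both $d/dt$ and the complex variable, and $\mathbf e_i$ is the $i$th unit vector.

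**Assumption 1:** The pair $(A,c^T)$ is observable. The polynomial $B(p)=c^T\operatorname{adj}(pI-A)\,b$ has degree $n-r$ with $r\ge2$. It has no roots on the imaginary axis and $\nu$ roots, counted with multiplicity, in $\operatorname{Re}p>0$.

A bounded signal $f$ is *persistently exciting* (PE) if $\int_t^{t+T}ff^T\ge\alpha I$ for some $T,\alpha>0$ and all $t\ge0$. A *test signal* is an $\mathbb R^m$-valued trigonometric polynomial with rational frequencies. The mean of a periodic signal is denoted by $\langle\cdot\rangle$.

An *observer of order $N$* is a system
$$\dot z=F(z,y,\varphi_0,\varphi),\qquad \operatorname{col}(\hat x,\hat\theta)=h(z,y,\varphi_0,\varphi),\qquad z\in\mathbb R^N, \tag{2}$$
with smooth $F$ and $h$. These maps may depend on $A,b,c$. As in the schemes of [1], the nonlinearities enter only through their current values.

*Definition.* The observer (2) is *regular* if it has the following three properties.

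**(R1) Exactness.** There is a smooth map $z_*(x,\theta)$, defined near the origin, with $z_*(0,0)=0$. For any $\varphi_0,\varphi$, the choice $z(0)=z_*(x(0),\theta)$ gives $\hat x\equiv x$ and $\hat\theta\equiv\theta$ as long as the solution exists.

**(R2) No additional permanent memory.** $F(0)=0$, and the Jacobian $F_z(0)$ is similar to $\operatorname{diag}(0_{m\times m},J_-)$ with $J_-$ Hurwitz.

**(R3) Convergence at the gradient rate.** Let $x\equiv0$, $\theta=0$, $\varphi_0=0$ and $\varphi=\delta f(t)$. Start the observer from a wrong guess, $z(0)=z_*(0,\vartheta)$, and put
$$S_\delta(t)=\partial\hat\theta(t)/\partial\vartheta\,\big|_{\vartheta=0}.$$
For each PE test signal $f$ there are $C,\alpha>0$ such that $|S_\delta(t)|\le Ce^{-\alpha\delta^2t}$ for all $t\ge0$ and all small $\delta>0$.

For example, the augmented error scheme of [1] is regular. In the experiment of (R3) its estimate obeys $\dot{\hat\theta}=-\gamma\omega\omega^T\hat\theta$, where $\omega$ is $\delta$ times a PE signal.

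The problem is to find the least order of a regular observer. Theorems 1 and 2 show that under Assumption 1 it equals
$$N_*=n-1+m(1+\kappa),\qquad \kappa=\nu+\lfloor r/2\rfloor. \tag{3}$$

## III. Design of the Adaptive Observer: Disturbance-Free Case

Put $k=\lfloor r/2\rfloor$ and $s=n-k$. The idea is to use one filter twice. It lowers the relative degree by $k$, and it also supplies $k$ derivatives of the filtered regressor. These derivatives allow the observer gain to be carried back through $k$ further integrators.

In observer canonical coordinates, (1) reads
$$\dot x=A_nx+b\varphi^T\theta+v,\qquad y=x_1. \tag{4}$$
Here $A_n$ is the $n\times n$ upper shift matrix, $v$ is a known linear function of $(y,\varphi_0)$, and $B(p)=\sum_i b_ip^{n-i}$.

Factor $B=B_-B_+$, where $B_-$ is monic and Hurwitz and $\deg B_+=\nu$. Take any monic Hurwitz polynomial $D$ of degree $\kappa$, and introduce the filter
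$$D(p)\chi=\varphi,\qquad \omega=B_+(p)\chi. \tag{5}$$
Its state $(\chi,\dots,\chi^{(\kappa-1)})$ has dimension $m\kappa$. The signals $\omega,\dots,\omega^{(k-1)}$ are linear functions of this state, while $\omega^{(k)}$ also involves $\varphi$.

Define $d\in\mathbb R^n$ by $\Lambda(p)=B_-(p)D(p)=\sum_i d_ip^{n-i}$. The polynomial $\Lambda$ is monic and Hurwitz, and $d_i=0$ for $i<k$. If $r$ is even, then $\deg\Lambda=s$ and $d_k=1$. If $r$ is odd, then $\deg\Lambda=s-1$, $d_k=0$ and $d_{k+1}=1$.

Define polynomials $q_i$ by
$$q_1=0,\qquad q_{i+1}=pq_i-b_iD+d_iB_+\quad(1\le i\le n).$$
Then $q_{n+1}=-BD+\Lambda B_+=0$. Reading the recursion backwards gives $\deg q_i\le\kappa-1$. Hence the matrix $\Omega$ with rows $q_i(p)\chi^T$, $1\le i\le n$, is a linear function of the filter state. It satisfies $\dot\Omega=A_n\Omega+b\varphi^T-d\omega^T$. For $w=x-\Omega\theta$ we obtain
$$\dot w=A_nw+d\omega^T\theta+v,\qquad y=w_1. \tag{6}$$

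For $1\le i\le k$ put $W_i=\operatorname{col}(w_{i+1},\dots,w_n,\theta)$. Apart from the known input $v$, equation (6) gives $\dot w_i=C_iW_i$ and $\dot W_i=\mathcal A_iW_i$, where
$$\mathcal A_k=\begin{bmatrix}A_s&\bar d\omega^T\\0&0\end{bmatrix},\quad C_k=[\mathbf e_1^T,\ d_k\omega^T],\quad \mathcal A_{i-1}=\begin{bmatrix}0&C_i\\0&\mathcal A_i\end{bmatrix},\quad C_{i-1}=\mathbf e_1^T,$$
and $\bar d=\operatorname{col}(d_{k+1},\dots,d_n)$.

Fix $\gamma,\lambda>0$. Put $l=\bar d$ for even $r$, and $l=(\lambda I+A_s)\bar d$ for odd $r$. Define the gains
$$K_k=\begin{bmatrix}l\\ \gamma\omega\end{bmatrix},\qquad K_{i-1}=\begin{bmatrix}\lambda+C_iK_i\\ (\lambda I+\mathcal A_i)K_i-\dot K_i\end{bmatrix}\quad(2\le i\le k). \tag{7}$$
The gain $K_i$ is a polynomial in $\omega,\dots,\omega^{(k-i)}$. So $K_1$ is a function of the filter state, and $\dot K_1$ is a function of this state and $\varphi$.

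With $\bar v=\operatorname{col}(v_2,\dots,v_n,0_m)$, the observer consists of (5) and
$$\begin{aligned}
\dot\zeta&=(\mathcal A_1-K_1C_1)\hat W+\bar v-K_1v_1-\dot K_1y,\\
\hat W&=\operatorname{col}(\hat w_2,\dots,\hat w_n,\hat\theta)=\zeta+K_1y,\\
\hat x&=\operatorname{col}(y,\hat w_2,\dots,\hat w_n)+\Omega\hat\theta.
\end{aligned} \tag{8}$$
Its order is $m\kappa+(n-1+m)=N_*$. Since $\dot y=C_1W_1+v_1$, the error $\varepsilon=W_1-\hat W$ obeys the case $i=1$ of the error model
$$\dot\varepsilon=(\mathcal A_i-K_iC_i)\varepsilon. \tag{9}$$

**Theorem 1.** *Let Assumption 1 hold. Let the solution of (1) exist on $[0,\infty)$, and let the signal $\varphi(t,y(t))$ be bounded. For all $\gamma,\lambda>0$ and all initial conditions, the observer (5), (8) has these properties:*

*i) the estimation errors are bounded and $x-\hat x\to0$; the observer state is bounded if $x$ is;*

*ii) if $\varphi(t,y(t))$ is uniformly continuous and PE, then $x-\hat x$ and $\theta-\hat\theta$ tend to zero exponentially;*

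*iii) the observer is regular.*

*Proof.* We first construct quadratic forms $V_i(\varepsilon,t)$ such that, along (9),
$$c_1|\varepsilon|^2\le V_i\le c_2|\varepsilon|^2,\qquad \dot V_i\le-(C_i\varepsilon)^2. \tag{10}$$
For a fixed design, $c_1,c_2>0$ will depend only on a bound for the filter state. Let $Q$ be the observer companion matrix of $\Lambda$, and let $Q^TP+PQ=-I$.

Start with $i=k$. Write $\varepsilon=\operatorname{col}(\tilde w,\tilde\theta)$ with $\tilde w\in\mathbb R^s$, and put $e=C_k\varepsilon$. Then $\dot{\tilde\theta}=-\gamma\omega e$.

If $r$ is even, then $\dot{\tilde w}=Q\tilde w$ and $e=\tilde w_1+\omega^T\tilde\theta$. The form $V_k=\tilde w^TP\tilde w+|\tilde\theta|^2/\gamma$ satisfies
$$\dot V_k=-|\tilde w|^2+2e\tilde w_1-2e^2\le-e^2.$$

If $r$ is odd, then $e=\tilde w_1$, and we can write $\tilde w-\bar de=\operatorname{col}(0,\eta)$. Substitution gives $\dot\eta=Q\eta$ and $\dot e=-\lambda e+\eta_1+\omega^T\tilde\theta$. The form $V_k=\lambda^{-2}\eta^TP\eta+\lambda^{-1}(e^2+|\tilde\theta|^2/\gamma)$ satisfies
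$$\dot V_k=-\lambda^{-2}|\eta|^2+2\lambda^{-1}e\eta_1-2e^2\le-e^2.$$

To pass from $i$ to $i-1$, write the error at level $i-1$ as $\operatorname{col}(e,\ U+K_ie)$. By (7),
$$\dot U=(\mathcal A_i-K_iC_i)U,\qquad \dot e=-\lambda e+C_iU. \tag{11}$$
Hence $V_{i-1}=\lambda^{-2}V_i(U,t)+\lambda^{-1}e^2$ satisfies $\dot V_{i-1}\le-e^2$. This proves (10).

i) Put $\tilde x=x-\hat x$ and $X=\operatorname{col}(\tilde x_2,\dots,\tilde x_n,\tilde\theta)$. The linear map $\varepsilon\mapsto X$ and its inverse are bounded. Since $q_2=d_1B_+$, we have $C_1\varepsilon=\tilde x_2$. In these coordinates (9) becomes
$$\dot{\tilde x}_i=\tilde x_{i+1}+b_i\varphi^T\tilde\theta-\Gamma_i(t)\tilde x_2\quad(2\le i\le n),\qquad \dot{\tilde\theta}=-\Gamma_\theta(t)\tilde x_2, \tag{12}$$
with $\tilde x_{n+1}=0$ and bounded gains $\Gamma$.

By (10), $X$ is bounded and $\tilde x_2\in L_2$. By (12), $X$ is uniformly continuous, so $\tilde x_2\to0$. For $2\le i<r$ we have $\dot{\tilde x}_i=\tilde x_{i+1}+o(1)$. Barbalat's lemma then gives $\tilde x_3,\dots,\tilde x_r\to0$ in turn.

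The vector $\eta$ with entries $\tilde x_i-(b_i/b_r)\tilde x_r$, $i>r$, satisfies $\dot\eta=Q_B\eta+o(1)$, where $Q_B$ is a companion matrix of $B/b_r$. This matrix has no imaginary eigenvalues and $\eta$ is bounded. Therefore $\eta\to0$, which proves i).

ii) For use in iii), let $\varphi=\delta f$ with $0<\delta\le1$, where $f$ is uniformly continuous and PE. We claim that there are $T,\alpha>0$, independent of $\delta$, such that every solution of (12) *with $\Gamma=0$* satisfies
$$\int_t^{t+T}\tilde x_2^2\ge\alpha\delta^2|X(t)|^2\qquad(t\ge0). \tag{13}$$
Replacing $\tilde\theta$ by $\delta\tilde\theta$ reduces the claim to $\delta=1$.

If the claim fails, there are times $t_j$ and solutions with $|X(t_j)|=1$ and $\int_{t_j}^{t_j+j}\tilde x_2^2\to0$. By the Arzelà–Ascoli theorem, a subsequence of $f(t_j+\cdot)$ converges locally uniformly to a PE signal $f_\infty$. For this signal we obtain a nonzero solution with $\tilde x_2\equiv0$ on $[0,\infty)$. The bounded function $u=f_\infty^T\tilde\theta$ then satisfies $B(p)u=0$ in the sense of distributions. Since $B$ has no imaginary roots, $u\to0$. The PE property forces $\tilde\theta=0$, and then $X=0$. This contradiction proves (13).

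We now apply the usual output injection argument [16]. On $[t,t+T]$, a solution of (12) differs from the solution with $\Gamma=0$ and the same initial value by at most a constant times $\|\tilde x_2\|_{L_2(t,t+T)}$. So (13) holds for (12) as well, with a smaller $\alpha$. By (10), $V_1(t+T)\le(1-\alpha'\delta^2)V_1(t)$. Thus
$$|X(t)|\le Ce^{-\alpha''\delta^2(t-t')}|X(t')|\qquad(t\ge t'\ge0), \tag{14}$$
with positive constants independent of $\delta$. Taking $\delta=1$ gives ii).

iii) For (R1), start the filter at zero and choose $\zeta(0)$ so that $\varepsilon(0)=0$. For (R2), the Jacobian at the origin is block diagonal. One block is the Hurwitz matrix of the filter. The other is $\mathcal A_1-K_1C_1$ evaluated at $\omega\equiv0$. Its $\theta$-rows and $\theta$-columns vanish, and the remaining block is Hurwitz by the two initial cases and (11). Property (R3) follows from (14). ∎

## IV. Lower Bound on the Order

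We first count the poles that a filter needs in order to follow the phase of a plant to within $90^\circ$.

**Lemma.** *Let $H$ be a stable real transfer function of relative degree $r\ge1$ with $\nu$ zeros in $\operatorname{Re}p>0$. Let $\ell\not\equiv0$ be a proper real rational function without imaginary poles. If*
$$\operatorname{Re}\,[H(-\mathrm i\beta)\ell(\mathrm i\beta)]\ge0\quad\text{for all real }\beta,$$
*then $\ell$ has at least $\nu+\lfloor r/2\rfloor$ poles in $\operatorname{Re}p<0$, counted with multiplicity.*

*Proof.* Let $\operatorname{ind}$ denote the number of poles minus the number of zeros in $\operatorname{Re}p<0$. Put $\psi(p)=H(-p)\ell(p)$. Then $\psi\sim ap^{-r'}$ at infinity, with $a\ne0$ and $r'\ge r$.

For $\epsilon>0$, the function $\psi+\epsilon$ has positive real part on the imaginary axis and at infinity. By the argument principle, $\operatorname{ind}(\psi+\epsilon)=0$.

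As $\epsilon\to0$, each finite zero of $\psi$ attracts as many zeros of $\psi+\epsilon$ as its multiplicity. Another $r'$ zeros go to infinity, in the directions of the $r'$ equally spaced rays on which $ap^{-r'}<0$. None of these rays is imaginary, because $\operatorname{Re}\psi(\mathrm i\beta)\ge0$. So at least $\lfloor r'/2\rfloor$ of them lie in the open left half-plane.

The functions $\psi$ and $\psi+\epsilon$ have the same poles, and hence $\operatorname{ind}\psi\ge\lfloor r/2\rfloor$. Finally, $\operatorname{ind}\psi=\operatorname{ind}\ell-\nu$. ∎

The next theorem shows that an observer with too few states either amplifies a wrong guess or fails to correct it at the gradient rate.

**Theorem 2.** *Let Assumption 1 hold, and let an observer of order $N<N_*$ satisfy (R1) and (R2). Then at least one of the following statements holds as $\delta\to0$:*

*i) there are a PE test signal, an exponent $j\in\{1,2\}$ and a matrix $M$ having an eigenvalue with negative real part, such that $S_\delta(\tau/\delta^j)\to e^{-M\tau}$ for every $\tau>0$;*

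*ii) there is a vector $\sigma\ne0$ such that $\sigma^TS_\delta(\tau/\delta^2)\to\sigma^T$ for every zero-mean test signal and every $\tau>0$.*

*In either case (R3) fails. Hence every regular observer has order at least $N_*$.*

*Proof.* Choose $k_0$ so that $A-k_0c^T$ is Hurwitz. We use only masters with $\varphi_0=-k_0y$ and $\varphi=\delta f(t)$, and regard $F,h$ as functions of $(z,y,\varphi)$. The transfer function from $\varphi^T\theta$ to $y$ is
$$H(p)=B(p)/\det(pI-A+k_0c^T).$$
It satisfies the hypotheses of the Lemma, and $H(0)\ne0$.

At the origin put
$$J=F_z,\quad G=F_\varphi,\quad g=F_y,\quad R=\partial\hat\theta/\partial z,\quad E=\partial z_*/\partial\theta.$$
Take coordinates $z=\operatorname{col}(z_0,z_-)$ in which $J=\operatorname{diag}(0,J_-)$. The subscripts $0$ and $-$ denote the corresponding blocks, and $I_0=\operatorname{col}(I_m,0)$.

*Step 1: consequences of exactness.* Differentiate (R1) in $\theta$, with $x\equiv0$ and $\varphi\equiv0$. This gives $Re^{Jt}E=I$, and letting $t\to\infty$ gives $R_0E_0=I$. After a linear change of $z_0$ we have $R_0=E_0=I$.

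Next let $x\equiv0$, $\theta=0$, $z(0)=0$, and denote the solution by $z^\delta$. By (R1), $h(z^\delta,0,\delta f)\equiv0$. Differentiation in $\delta$ gives
$$h_zz^1+h_\varphi f\equiv0,\qquad\text{where}\quad\dot z^1=Jz^1+Gf,\quad z^1(0)=0.$$
Since $f$ is arbitrary here, $h_\varphi(0)=0$ and $h_z(0)$ vanishes on the reachable subspace $\mathcal R$ of $(J,G)$. In particular $Re^{Jt}G=0$, and therefore $G_0=0$.

On the subspace $c^Tx=0$ we have $h(z_*(x,\theta),0,0)=\operatorname{col}(x,\theta)$. So $\operatorname{rank}h_z(0)\ge n-1+m$, and
$$N\ge n-1+m+\dim\mathcal R. \tag{15}$$
We assume that both i) and ii) fail and prove that $\dim\mathcal R\ge m\kappa$. This will contradict $N<N_*$.

*Step 2: the linearized observer.* Fix a test signal $f$. Below, $\rho(t)=e^{-\alpha t}$ with a sufficiently small $\alpha>0$. The $O$-estimates are uniform in $t$, and their constants may depend on $f$ and $\tau$.

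Along $z=z^\delta$, the identity $\hat\theta\equiv0$ and the observer equation give
$$z_0=-R_-z_-+O(|z|^2+\delta^2),\qquad \dot z_-=J_-z_-+\delta G_-f+O(|z|^2+\delta^2).$$
Since $J_-$ is Hurwitz, a continuation argument shows that $z^\delta$ exists for all $t\ge0$ and is $O(\delta)$. Using $z^1_0=0$ and $Rz^1=0$, the same two relations give $z^\delta=\delta z^1+O(\delta^2)$. Consequently the values of $F_z$ and $F_y$ along $z^\delta$ are
$$J^\delta=J+\delta J^1(t)+O(\delta^2+\delta\rho),\qquad g^\delta=g+\delta g^1(t)+O(\delta^2+\delta\rho).$$
Here $J^1$ and $g^1$ are fixed linear functions of the periodic steady-state signal $\mathcal U(p)f$, where
$$\mathcal U(p)=\operatorname{col}\big((pI-J_-)^{-1}G_-,\ I_m\big).$$
If $\Phi$ is the transition matrix of $J^\delta$, then $S_\delta(t)=(R+O(\delta))\Phi(t,0)E$.

Because $e^{Jt}$ is bounded, Gronwall's inequality gives $\Phi(t,t')=O(1)$ for $0\le t'\le t\le\tau/\delta$. If $\langle f\rangle=0$, this bound holds up to $\tau/\delta^2$, as we now check. In that case $\langle J^1\rangle=0$. Since $\mathrm i\beta I+J$ is invertible for $\beta\ne0$, the equation $\dot\Pi+\Pi J=I_0^TJ^1$ has a periodic solution. Any solution of $\dot u=J^\delta u$ satisfies
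$$\tfrac{d}{dt}(u_0-\delta\Pi u)=O(\delta^2+\delta\rho)|u|,\qquad \dot u_-=J_-u_-+O(\delta)|u|.$$
Hence $\mu(t)=\sup_{[t',t]}|u|$ obeys
$$\mu(t)\le C|u(t')|+C\delta\mu(t)+C\int_{t'}^t(\delta^2+\delta\rho)\mu,$$
and Gronwall's inequality gives the bound.

*Step 3: averaging.* Consider the correctly initialized solution with $x(0)=0$ and $z(0)=z_*(0,\theta)$. Let $\Psi(t)$ be the derivative of $z(t)$ in $\theta$ at $\theta=0$. Let $Y=H(p)f^T$ be the periodic steady-state response. Then
$$\dot\Psi=J^\delta\Psi+\delta g^\delta Y+O(\delta\rho),\qquad \Psi(0)=E.$$
Differentiating $\hat\theta\equiv\theta$ gives $\Psi_0+R_-\Psi_-=I+O(\delta)(1+|\Psi|)$. Also $\dot\Psi_-=J_-\Psi_-+O(\delta)(1+|\Psi|)$. For small $\delta$ these relations show that $\Psi$ is bounded, and then that
$$\Psi=I_0+O(\delta+\rho),\qquad R\Psi=I+O(\delta). \tag{16}$$

We define a constant matrix $M$ and a periodic matrix $P^\delta=O(\delta)$ in two cases.

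For $j=1$, put $M=g_0\langle Y\rangle=H(0)g_0\langle f\rangle^T$. Let $P^\delta=\delta P^1$, where $P^1$ is a periodic solution of $\dot P^1=JP^1+gY-I_0M$.

For $j=2$, suppose that $g_0=0$ and $\langle f\rangle=0$. Let $P^1=\operatorname{col}(0,(pI-J_-)^{-1}g_-Y)$ in steady state, and put
$$M=M(f)=I_0^T\langle J^1P^1+g^1Y\rangle. \tag{17}$$
Let $P^\delta=\delta P^1+\delta^2P^2$, where $P^2$ is a periodic solution of $\dot P^2=JP^2+J^1P^1+g^1Y-I_0M$.

These periodic solutions exist because the first $m$ rows of each forcing term have zero mean and $J_-$ is Hurwitz. In both cases
$$\dot P^\delta=J^\delta P^\delta+\delta g^\delta Y-\delta^jI_0M+O(\delta^{j+1}+\delta\rho).$$
By (16), the difference $\Xi=\Psi-P^\delta$ satisfies
$$\dot\Xi=J^\delta\Xi+\delta^j\Xi M+O(\delta^{j+1}+\delta\rho),\qquad \Xi(0)=E+O(\delta).$$
Thus $\Xi(t)e^{-\delta^jMt}$ solves $\dot u=J^\delta u$ up to a residual whose norm has integral $O(\delta)$ over $[0,\tau/\delta^j]$. By Step 2, it differs there from $\Phi(t,0)E$ by $O(\delta)$. Using (16) again,
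$$S_\delta(\tau/\delta^j)=e^{-M\tau}+O(\delta). \tag{18}$$

If $g_0\ne0$, take $j=1$ and a PE test signal with mean $-g_0/H(0)$. Then $M=-g_0g_0^T$, and i) holds. So $g_0=0$, and from now on $j=2$.

*Step 4: a phase condition for each parameter.* For fixed $\theta$, the vector $M(f)\theta$ in (17) is the mean of a fixed real bilinear function of two steady-state signals. The first is $\mathcal U(p)f$. The second is $\operatorname{col}((pI-J_-)^{-1}g_-,1)H(p)[f^T\theta]$. For $f=\operatorname{Re}(ae^{\mathrm i\beta t})$ with $a\in\mathbb C^m$ and $\beta>0$, it follows that
$$M(f)=\operatorname{Re}\,[Z(\mathrm i\beta)aa^*],\qquad Z(p)=H(-p)L(-p)\,\mathcal U(p). \tag{19}$$
Here $L$ is a proper real rational matrix, independent of $f$, whose poles are eigenvalues of $J_-$. Harmonics of different frequencies contribute additively to $M(f)$.

Let $\mathcal K$ be the convex cone of all finite sums of matrices $\operatorname{Re}[Z(\mathrm i\beta)aa^*]$ with $\beta>0$. Each element of $\mathcal K$ is a limit of matrices $M(f)$ with $f$ a zero-mean PE test signal. To see this, move the frequencies to nearby distinct rationals, and add $m$ small harmonics at new frequencies in the directions $\mathbf e_1,\dots,\mathbf e_m$. Since i) fails, (18) and the continuity of eigenvalues show that no element of $\mathcal K$ has the eigenvalue $-1$.

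Fix $i\in\{1,\dots,m\}$. The convex cone $\mathcal K\mathbf e_i$ omits $-\mathbf e_i$, so it lies in a closed half-space through the origin. Hence there is $\sigma_i\ne0$ with
$$\operatorname{Re}\,[\sigma_i^TZ(\mathrm i\beta)a\,\bar a_i]\ge0\qquad(\beta>0,\ a\in\mathbb C^m).$$
Set $a_i=1$ and let the other entries of $a$ be arbitrary. All entries of $\sigma_i^TZ(\mathrm i\beta)$ except the $i$th must then vanish, and the $i$th has nonnegative real part. Therefore
$$\sigma_i^TL(-p)\,\mathcal U(p)=\ell_i(p)\mathbf e_i^T,\qquad \operatorname{Re}\,[H(-\mathrm i\beta)\ell_i(\mathrm i\beta)]\ge0, \tag{20}$$
where $\ell_i$ is real, rational, proper and has no imaginary poles. The inequality extends to all real $\beta$ by conjugation and continuity.

If $\ell_i\equiv0$, then $\sigma_i^TM(f)=0$ for every zero-mean test signal, and (18) gives ii). So $\ell_i\not\equiv0$. By the Lemma, $\ell_i$ has at least $\kappa$ poles in $\operatorname{Re}p<0$.

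*Step 5: the parameters cannot share these states.* Let $\ell_i^-$ be the sum of the principal parts of $\ell_i$ at these poles. The left side of the identity in (20) has the form
$$\pi_i(p)(pI-J_-)^{-1}G_-+\bar\pi_i(p),$$
where the rows $\pi_i,\bar\pi_i$ are analytic in $\operatorname{Re}p\le0$. Take a contour in $\operatorname{Re}q<0$ around the spectrum of $J_-$, and define the constant row
$$T_i=\frac1{2\pi\mathrm i}\oint\pi_i(q)(qI-J_-)^{-1}dq.$$
For $p$ outside the contour, Cauchy's formula and the resolvent identity give
$$\ell_i^-(p)\mathbf e_i^T=\frac1{2\pi\mathrm i}\oint\frac{\pi_i(q)(qI-J_-)^{-1}G_-}{p-q}\,dq=T_i(pI-J_-)^{-1}G_-.$$
Stacking the rows $T_i$, we obtain a realization of $\operatorname{diag}(\ell_1^-,\dots,\ell_m^-)$ with the pair $(J_-,G_-)$. The McMillan degree of this diagonal matrix is the sum of the degrees of its entries, so it is at least $m\kappa$. It cannot exceed the dimension of the reachable subspace. Hence $\dim\mathcal R\ge m\kappa$, and (15) gives $N\ge N_*$. ∎

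## V. Robustness of the Observer: Noisy Measurements

Suppose the receiver gets $y_r=y+\xi$, where $\xi$ is bounded and measurable. We leave the observer unchanged and feed it with $y_r$, $\varphi_0(t,y_r)$ and $\varphi_r=\varphi(t,y_r)$.

**Theorem 3.** *Let the hypotheses of Theorem 1 ii) hold, and let $\varphi_0,\varphi$ be Lipschitz in $y$, uniformly in $t$, within a fixed distance of $y(t)$. Then there are $\xi_0,C>0$, depending on the design and the master solution, such that for $\|\xi\|_\infty\le\xi_0$ and every initial state of the observer,*
$$\limsup_{t\to\infty}\big(|x-\hat x|+|\theta-\hat\theta|\big)\le C\|\xi\|_\infty.$$

*Proof.* Compute $v$, the filter and the gains from the received signals. Then (4), with $\varphi_r$ in place of $\varphi$, and (6) hold with an additional term $\Delta=O(\|\xi\|_\infty)$. Put $\varepsilon=W_1-\zeta-K_1y$, using the true output. From (8),
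$$\dot\varepsilon=(\mathcal A_1-K_1C_1)(\varepsilon-K_1\xi)+\dot K_1\xi-K_1\Delta_1+\operatorname{col}(\Delta_2,\dots,\Delta_n,0_m).$$
Inequality (13), with $\delta=1$, concerns windows of fixed length. So it persists, with $\alpha/2$, when $\varphi$ is replaced by the uniformly close signal $\varphi_r$. Inequalities (10) hold for any bounded regressor. Therefore the homogeneous error system satisfies (14).

For large $t$ the filter state has a bound independent of its initial value, and so the constants are independent of it too. The forcing term is $O(\|\xi\|_\infty)$ and $W_1-\hat W=\varepsilon-K_1\xi$. The estimate follows. ∎

## VI. Example: Adaptive Synchronization of Third-Order Oscillators

Consider the master
$$\dddot y+a_1\ddot y+a_2\dot y=\varphi(y)^T\theta$$
with known $a_1,a_2$. With $\varphi=\operatorname{col}(y,y^2,y^3)$ this family contains the Genesio–Tesi and Arneodo chaotic oscillators. Here $n=r=3$, $\nu=0$, $\kappa=1$ and $v=\operatorname{col}(-a_1y,-a_2y,0)$. Take $D=p+1$ and $\lambda=1$. Then $d=\operatorname{col}(0,1,1)$ and $K_1=\operatorname{col}(2,1,\gamma\omega)$.

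**Regressor filter:**
$$\dot\omega=-\omega+\varphi(y).$$

**Estimates:**
$$\hat x_2=\zeta_1+2y,\qquad \hat x_3=\zeta_2+y+\omega^T\hat\theta,\qquad \hat\theta=\zeta_\theta+\gamma\omega y.$$

**Observer and adaptation law,** with $u=\hat x_2-a_1y$:
$$\dot\zeta_1=\hat x_3-a_2y-2u,\qquad \dot\zeta_2=\omega^T\hat\theta-u,\qquad \dot\zeta_\theta=-\gamma\omega u-\gamma(\varphi(y)-\omega)y.$$

For $e=\tilde x_2$ and $\eta=\tilde x_3-\omega^T\tilde\theta-e$, direct differentiation gives
$$\dot\eta=-\eta,\qquad \dot e=-e+\eta+\omega^T\tilde\theta,\qquad \dot{\tilde\theta}=-\gamma\omega e.$$
So a first-order filter turns a master of relative degree three into the passive error model. The orders of the direct realizations compare as follows.

| Scheme | Order | $m=3$ |
|---|---|---|
| Augmented error [1] | $4m+6$ | 18 |
| High-order tuner [1] | at least $4m+3$ | at least 15 |
| Filtered transformation [6] | $3m+3$ | 12 |
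| Observer (5), (8) | $2m+2$ | 8 |

By Theorem 2, no regular observer for this linear part has fewer than $2m+2$ states.

## VII. Conclusions

For an observable linear part of relative degree $r\ge2$, with $\nu$ unstable zeros and no imaginary zeros, the least order of a regular adaptive observer is $n-1+m(1+\nu+\lfloor r/2\rfloor)$. An explicit globally synchronizing observer attains it (Theorem 1). With fewer states, even local convergence at the gradient rate fails for some weak periodic regressor (Theorem 2). For Lipschitz nonlinearities and a uniformly continuous PE regressor, the asymptotic error of the minimal observer is at most proportional to a small noise level (Theorem 3).

The lower bound does not cover observers with additional nondecaying states, such as self-tuned gains, or observers tailored to one function $\varphi(y)$. Masters with an output-dependent matrix $A(y)$, also considered in [1], are not treated here.
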